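# Exact Fat-Tailed Variational Inference with Tail-Interleaved Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz flows cannot create fat tails, so tail-adaptive methods place tail parameters in the base distribution. We first show that no parametric family of bases with polynomially bounded score is universal: some smooth target is not matched, even up to a bounded likelihood ratio, by any bi-Lipschitz flow from any member of the family. We then prove that tail parameters are unnecessary. In dimension $d\ge2$, consider any positive density that has a finite logarithmic moment and whose log-density, with its first two derivatives, grows at most exponentially. It is *exactly* the pushforward of a Gaussian under an absolute number of layers, each a 4-bi-Lipschitz map, a diagonal scaling, or a coordinatewise $\sinh$ or $\operatorname{arcsinh}$. This number does not depend on the dimension, the tail indices, or how they vary with direction. With one additional scalar nonlinearity, the same holds for every positive $C^2$ density. Finally, we characterize the densities that our flows reach up to a bounded likelihood ratio, and determine the depth required up to constants.

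## 1 Introduction

A normalizing flow models a target density $\pi$ on $\mathbb R^d$ by the pushforward $f_*\mu$ of a base density $\mu$ under an invertible map, with

$$
(f_*\mu)(x)=\mu(f^{-1}(x))\,\lvert\det Df^{-1}(x)\rvert. \tag{1}
$$

For stability, $f$ is commonly bi-Lipschitz, and then a Gaussian base yields only light tails (Jaini et al., 2020). Liang, Hodgkinson and Mahoney (2022) observed that even elementary posteriors have different tails in different directions. They proposed anisotropic tail-adaptive flows (ATAF), whose base is $\prod_i\mathrm{StudentT}(\nu_i)$. They also exhibited a target with a continuum of decay rates, and left the study of other parameterizations of the base open.

The underlying question is whether one black-box family can reproduce *all* multivariate tails while its learned multivariate components remain bi-Lipschitz.

We answer this question at the level of representation. Enriching the base does not suffice (Theorem 3.1). It does suffice to alternate bi-Lipschitz layers with two fixed scalar functions. We call the result a *tail-interleaved flow* (TIF, Definition 2.1).

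We grade targets by a *level* (Definition 2.2), with the usual fat-tailed models at level one. Any two densities of level $k$ are connected exactly by a TIF of depth $O(k)$, uniformly in $d\ge2$ (Theorem 3.2). One adaptable scalar function removes all growth and tail conditions (Corollary 3.4). Conversely, depth bounds level (Proposition 3.5). Section 4 applies these results to targets considered by Liang et al.

### Related Work

**Fat tails in flows.** Student bases are used by Jaini et al. (2020), Laszkiewicz et al. (2022) and Liang et al. (2022). Hickling and Prangle (2024) instead append a learned non-Lipschitz marginal layer, and Han et al. (2025) use one such layer per mixture component. Pachebat (2026) uses a parameter-free logarithmic or $\operatorname{arcsinh}$ transform of the data. In one dimension, $\sinh$–$\operatorname{arcsinh}$ models are due to Jones and Pewsey (2009). The tail guarantees in these works concern tail classes and indices. We control the whole joint density.

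**Universality of flows.** Existing theorems give approximation in distribution (Huang et al., 2018; Teshima et al., 2020), in Wasserstein distance at constant depth (Koehler et al., 2021), or smoothly on compact sets after padding (Lyu et al., 2022). Well-conditioned approximations are studied by Lee et al. (2021), Draxler et al. (2024), and Iske and Schönlieb (2026). These forms of convergence allow every approximant to have the wrong tails. The Knothe–Rosenblatt map is exact, but its components are in general non-Lipschitz functions of many variables. To our knowledge, Theorem 3.2 is the first exact representation of general fat-tailed densities in which every non-Lipschitz operation is scalar and fixed. In this respect it resembles the superposition theorem of Kolmogorov (1957).

**Origins of the techniques.** Storing a grid index in one coordinate and reading it from another is an idea of Koehler et al. (2021). Our commutator construction is a finite, damped version of the infinite repetition trick of Anderson (1958) and Mather (1971), combined with the standard fragmentation of a map into pieces of small support. Small density errors are removed by the method of Moser (1965).

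## 2 Flow-based methods with tail layers

### 2.1 Variational families

Table 1 records where several families obtain their tails.

| Family | Base | Non-Lipschitz layers |
|---|---|---|
| TAF (Jaini et al., 2020) | Student, shared $\nu$ | none |
| ATAF (Liang et al., 2022) | $\prod_i\mathrm{StudentT}(\nu_i)$ | none |
| TTF (Hickling and Prangle, 2024) | Gaussian | one, learned, at the output |
| TIF (this paper) | Gaussian | several, fixed, interleaved |

*Table 1: Sources of tail behavior.*

**Definition 2.1 (Tail-interleaved flows).** A *layer* is a bijection of $\mathbb R^d$ of one of three kinds:

- a *Lipschitz layer* $g$, for which $g$ and $g^{-1}$ are 4-Lipschitz;
- a *scale layer*, which is a positive diagonal matrix;
- a *tail layer*, which applies $\sinh$, $\operatorname{arcsinh}$ or the identity to each coordinate.

A *TIF of depth $K$* is a composition of at most $K$ layers.

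As in Assumption 3.1 of Liang et al. (2022), Lipschitz layers are not tied to an architecture. A TIF is locally bi-Lipschitz, so (1) holds almost everywhere. Its inverse is a TIF of the same depth.

### 2.2 Fat-tailed targets

Call densities $\pi$ and $q$ *comparable* if $\log(\pi/q)$ is essentially bounded. Comparable densities give every event the same probability up to a constant factor. In particular, they have the same tail parameter in every direction, and their importance weights are bounded.

Write $\langle x\rangle=1+|x|$, put $\sigma=\sinh$, and let $\sigma_k$ be the $k$-fold iterate of $\sigma$.

**Definition 2.2 (Levels).** Let $k\ge1$. A function $\varphi$ has *level $k$* if $|\varphi(x)|\le\sigma_k(C\langle x\rangle)$ for some $C$. A probability density $\pi$ has *level $k$* if

- $\pi$ is positive and $C^2$, and $\log\pi$, $\nabla\log\pi$, $\nabla^2\log\pi$ have level $k$;
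- for some $C$, $\;\pi\{|x|>\sigma_k(Ct)\}\le1/t$ for all $t\ge1$.

For example, $\pi$ has level one if $\log\pi$ and its first two derivatives are $O(e^{C|x|})$ and $\mathbb E_\pi\log\langle X\rangle<\infty$. No regular variation is assumed, and tail indices need not exist.

## 3 Tail behavior of interleaved flows

All proofs are in Appendix A.

### 3.1 Limits of adapting the base

**Theorem 3.1 (No parametric base is universal).** Let $\Theta$ be a countable union of bounded subsets $\Theta_i$ of Euclidean spaces. Let $(\mu_\theta)_{\theta\in\Theta}$ be positive continuous densities on $\mathbb R^d$ with

$$
|\log\mu_\theta(x)-\log\mu_{\theta'}(x)|\le C_i\langle x\rangle^{C_i}|\theta-\theta'|\qquad(\theta,\theta'\in\Theta_i).
$$

Then some density of level one is not comparable to $g_*\mu_\theta$ for any $\theta$ and any bi-Lipschitz bijection $g$.

The hypothesis covers all Student products, elliptical Student distributions and their finite location-scale mixtures simultaneously. No bound is placed on the Lipschitz constants of $g$.

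### 3.2 Exact representation at constant depth

Our main result is the following.

**Theorem 3.2 (Exact universality).** There is an absolute constant $K_0$ such that, for all $d\ge2$, all $k\ge1$, and all densities $\mu,\pi$ of level $k$ on $\mathbb R^d$, some TIF $f$ of depth $K_0k$ satisfies

$$
f_*\mu=\pi .
$$

The Gaussian has level one, so the case $k=1$ gives a single variational family for all level-one targets.

**Corollary 3.3.** For $d\ge2$, the family $\{f_*\mathcal N(0,I_d): f\text{ a TIF of depth }K_0\}$ contains every density of level one. For any such posterior, the maximum of the ELBO over this family is attained and equals the log evidence.

Neither the depth nor the constants of the Lipschitz layers depend on the constants in Definition 2.2. The entries of the scale layers do. No auxiliary dimensions are used.

**Corollary 3.4 (Arbitrary tails).** Let $d\ge2$, and let $\mu,\pi$ be any positive $C^2$ densities on $\mathbb R^d$. There is a smooth increasing bijection $\sigma:\mathbb R\to\mathbb R$ such that, if tail layers may also use $\sigma$ and $\sigma^{-1}$, then $\pi=f_*\mu$ for a composition $f$ of at most $K_0$ layers.

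The proof of Theorem 3.2 has two parts.

The first realizes a general monotone change of *one* coordinate, conditioned on all the others (Theorem A.5). Tail layers expand the conditioning variables until wild conditioners become Lipschitz. This lets us realize a map $B$ on alternate thin strips, with no control between them. The uncontrolled part cancels in a conjugate $BaB^{-1}$ when $a$ is supported in the strips. We then express the desired map through a bounded number of such conjugates.

The second part shows that two changes of one coordinate suffice, where Knothe–Rosenblatt uses $d$. The remaining $d-1$ coordinates are transported all at once, by a shear along a rapidly oscillating curve.

### 3.3 Depth is determined by level

**Proposition 3.5 (Converse).** If $f$ is a TIF of depth $K\ge1$, then $f_*\mathcal N(0,I_d)$ is comparable to a density of level $K+2$. For every $k$, some density of level $k$ is not comparable to any such pushforward with $K<k$.

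For an arbitrary density $\pi$ in dimension $d\ge2$, let $L(\pi)$ be the least level of a comparable density. Let $D(\pi)\ge1$ be the least depth of a TIF whose Gaussian pushforward is comparable to $\pi$. Allowing infinite values, Theorem 3.2 and Proposition 3.5 give

$$
L(\pi)-2\le D(\pi)\le K_0L(\pi).
$$

## 4 Examples

### 4.1 A continuum of decay rates

For any smooth positive function $\alpha$ on the closed unit ball, let

$$
\pi(x)\propto(1+|x|^2)^{-\frac12\left(d+\alpha\left(x/\sqrt{1+|x|^2}\right)\right)}.
$$

This is a smooth, integrable form of the target in Figure 2 of Liang et al. (2022). Its log-density and the derivatives of the log-density grow at most polynomially, and it has a finite moment of positive order. It therefore has level one.

The same reasoning applies to $\mathcal N(0,1)\otimes\mathrm{StudentT}(1)$. It also applies to a planar Student product rotated at each $x$ through the angle $\sqrt{1+|x|^2}$, a smooth form of their spiral example. Corollary 3.3 represents each of these exactly.

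### 4.2 Bayesian linear regression

Take conjugate priors, and let $s$ be the log noise variance. The log-posterior is $-as-e^{-s}Q(\beta)$ plus a constant, where $a>0$ and $Q$ is a positive quadratic. The marginals are Student and log-inverse-gamma, so the posterior has level one.

### 4.3 Eight schools

Take a half-Cauchy prior on the scale $e^s$, and let $v_i$ be the observation variances. Up to a constant, the log-posterior is

$$
-7s-\log\Big(1+\frac{e^{2s}}{25}\Big)-\frac{\mu^2}{50}-\frac{e^{-2s}}2\sum_{i=1}^8(\theta_i-\mu)^2-\sum_{i=1}^8\frac{(y_i-\theta_i)^2}{2v_i}.
$$

The likelihood is bounded and the prior has a finite logarithmic moment, so the posterior has level one.

Along $\theta_i=\mu=0$, the density tends to infinity as $s\to-\infty$. A bi-Lipschitz image of a bounded density is bounded. Thus, in these coordinates, every bi-Lipschitz ATAF has unbounded importance weights on this target, while some TIF of depth $K_0$ has constant weights.

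## 5 Conclusion

Interleaving bi-Lipschitz maps with $\sinh$ and $\operatorname{arcsinh}$ gives exact representation of multivariate fat tails at a depth independent of dimension. No regular parametric choice of base achieves this with bi-Lipschitz maps alone.

These are existence results. The constant $K_0$ produced by our proof is large, and we make no claim about finite network size or training. The smallest universal depth remains open, as does the practical value of using a few interleaved tail layers.

## A Proofs

### A.1 Proof of Theorem 3.1

We build a target whose numbers of spikes differ from those of every base.

Let $R_1=100$, $R_{j+1}=R_j^3$, $\delta_j=e^{-3R_j}$ and $x_{j,l}=(R_j+10l\delta_j)e_1$. Let $\psi$ be smooth, radial and nonincreasing, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For integers $1\le n_j\le e^{R_j}$, put

$$
h(x)=(1+|x|^2)^{-d}+\sum_{j\ge1}\sum_{l=1}^{n_j}e^{R_j}\psi\big((x-x_{j,l})/\delta_j\big).
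$$

Generation $j$ has mass $O(e^{-R_j})$. On its support, the derivatives of $\log h$ up to order two are $e^{O(R_j)}$. Hence $\pi\propto h$ has level one.

For each $j$, choose a finite net in $\Theta_i$ that approximates every $\log\mu_\theta$, $\theta\in\Theta_i$, to within $1$ on $\mathbb B_j=\{|u|<R_j^2\}$. For fixed $i$, its size can be taken polynomial in $R_j$. Let $i_j\to\infty$ so slowly that the nets with $i\le i_j$ have fewer than $\lfloor e^{R_j}\rfloor$ points in total.

For each such point $\theta'$, let $N_j(\theta')$ count the components of $\mathbb B_j\cap\{\log\mu_{\theta'}>R_j/3\}$ that meet $\{\log\mu_{\theta'}>2R_j/3\}$. Choose $n_j$ different from all these counts.

Suppose $g_*\mu_\theta$ is comparable to $\pi$. The Jacobian of $g$ is bounded above and below, so $\log\mu_\theta-\log h\circ g$ is bounded almost everywhere, and everywhere by continuity. For all large $j$, some net point $\theta'$ therefore satisfies $|\log\mu_{\theta'}-\log h\circ g|\le C$ on $\mathbb B_j$, with $C$ independent of $j$.

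For large $j$, the set $g(\mathbb B_j)$ contains generation $j$ and misses all later generations. On earlier generations, $\log h=o(R_j)$. Let $D_l(t)$ be the preimage under $g$ of the open ball on which the $l$th spike of generation $j$ exceeds $e^{tR_j}$. For fixed $t<1$, these sets are open, connected and disjoint. Within $\mathbb B_j$,

$$
\{\log\mu_{\theta'}>2R_j/3\}\subset\bigcup_lD_l(\tfrac12)\subset\{\log\mu_{\theta'}>R_j/3\}\subset\bigcup_lD_l(\tfrac14),
$$

and the first set contains each $g^{-1}(x_{j,l})$. Thus $N_j(\theta')=n_j$, a contradiction. ∎

### A.2 Conventions for the proof of Theorem 3.2

To obtain Corollary 3.4 as well, we allow a more general $\sigma$. A *gauge* is an odd, smooth, increasing bijection $\sigma$ of $\mathbb R$ whose inverse $\ell$ satisfies

$$
\frac1{C(1+t^2)}\le\ell'(t)\le\frac1{\max(1,|t|)},\qquad|\ell''|+|\ell'''|\le C\ell'. \tag{2}
$$

The function $\sinh$ is a gauge. In Sections A.2–A.4, levels refer to a fixed gauge, and tail layers may also use $\sigma$ and $\ell$. Put $\ell_j=\sigma_j^{-1}$.

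From (2), $\sigma_j'\ge\max(1,|\sigma_j|)$, and $\sigma_j'$ is bounded by a polynomial in $|\sigma_j|$. For $t,C\ge1$, we also have $\sigma(t)\ge e^{t-1}$ and $C\sigma_j(t)\le\sigma_j(Ct)$. Consequently:

- finite sums and constant multiples preserve levels;
- composition adds levels;
- applying a polynomial of any degree, or an exponential, adds at most one level;
- a function of level less than $j$ is at most $\sigma_j(c|x|)$ for large $|x|$, for every $c>0$.

We use three terms. In each, $O(\cdot)$ hides an absolute constant.

- A function is **tame** if it has level $O(k)$.
- A function is **regular** if it is locally Lipschitz and both it and its almost-everywhere gradient are tame.
- A map is **shallow** if it is a composition of $O(k)$ layers. It is *shallow on $A$* if it agrees on $A$ with a shallow map.

For families indexed by an integer, the bounds are tame jointly in that integer. Every tame function is bounded by a regular function that is at least $1$.

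Constants $C$ may depend on $d$, $k$, the gauge and the densities. They do not affect levels or depths. The proof uses an absolutely bounded number of successive level-raising operations and applications of the lemmas. This is why $K_0$ is absolute.

We will also use the following observation. If $a,W,W'$ are bijections, $a$ is the identity outside $A$, and $W=W'$ on $A$, then

$$
WaW^{-1}=W'aW'^{-1}. \tag{3}
$$

Indeed, $a(A)=A$, so the two sides agree on $W(A)$. Both are the identity elsewhere.

### A.3 Changing one coordinate

**Lemma A.1 (Expanding the conditioner).** Let $G(z,y)=(z,T(z,y))$ on $\mathbb R^p\times\mathbb R^{d-p}$. Suppose each $T(z,\cdot)$ is a bijection which, together with its inverse, is 3-Lipschitz. Suppose $T(\cdot,y)$ is $\Lambda(R)$-Lipschitz on $\{|z|\le R\}$ for all $y$, with $\Lambda$ tame. Then $G$ is shallow. In particular, every shear $(z,y)\mapsto(z,y+b(z))$ with $b$ regular is shallow.

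*Proof.* Let $j$ exceed the level of $\Lambda$, and let $\lambda=1/(2\sqrt p)$. With scalar functions acting coordinatewise, put

$$
u=\sigma_j(z),\qquad M=\|u\|_\infty,\qquad v=u+\lambda M\mathbf 1,\qquad E(z)=\sigma(v).
$$

The map $u\mapsto v$ is the identity plus a $\frac12$-Lipschitz map, so it is a Lipschitz layer.

Almost everywhere, $M=|u_s|$ for a unique index $s$, and $dv_i=du_i\pm\lambda\,du_s$. Hence $|du_s|\le2|dv_s|$ and $|du_i|\le|dv_i|+|dv_s|$. For a tangent vector with $\|dE\|_\infty\le1$, it follows that

$$
|dz_i|\le\frac1{\max(1,|u_i|)}\left(\frac1{\max(1,|v_i|)}+\frac1{\max(1,|v_s|)}\right).
$$

Now $|v_s|\ge M/2$. Also $\max(|u_i|,|v_i|)\ge\lambda M/2$, because $v_i-u_i=\lambda M$. Therefore

$$
\|DE^{-1}(E(z))\|\le\frac{C}{1+\sigma_j(\|z\|_\infty)}.
$$

By the choice of $j$, the function $T(E^{-1}(Z),y)$ is globally Lipschitz in $Z$, uniformly in $y$. Multiplying $E$ by a large constant, which costs one scale layer, makes this Lipschitz constant at most $1/12$. Then $(Z,y)\mapsto(Z,T(E^{-1}(Z),y))$ and its inverse are 4-Lipschitz. The map $G$ is its conjugate by the shallow map $E\times\mathrm{id}$. ∎

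From now on, $z\in\mathbb R^{d-1}$ and the remaining coordinate is scalar. Permutations and reflections of coordinates are Lipschitz layers, so any coordinate may play the latter role.

**Lemma A.2 (Bounded distortion).** Let $P(z,u)$ be regular on $\mathbb R^{d-1}\times[-1,1]$, and let $\log a(z)$ be regular. If $a\le\partial_uP\le3a$, or if $a\le-\partial_uP\le3a$, then $(z,u)\mapsto(z,P(z,u))$ is shallow on $\mathbb R^{d-1}\times[-1,1]$.

*Proof.* After a reflection, we may assume the first case. Put $q=(P(z,u)-P(z,-1))/a(z)$, extended with slope $1$ outside $[-1,1]$. The map $u\mapsto q$ is shallow by Lemma A.1, and $q\ge0$ on $[-1,1]$.

Let $h(t)=\operatorname{sign}(t)(e^{|t|}-1)$. The slope of $\operatorname{arcsinh}\circ h$ lies in $[1,\sqrt2]$, so $h$ and $h^{-1}$ each cost two layers. For $q\ge0$, apply

$$
q\mapsto q+\tfrac1a\overset{h^{-1}}\longmapsto\log\big(1+q+\tfrac1a\big)\mapsto\log(1+a+aq)\overset{h}\longmapsto a+aq\mapsto aq+P(z,-1).
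$$

The unlabelled steps are regular shears. The result is $P(z,u)$. ∎

Lemma A.2 also applies when $P$ and $a$ are given only for one coordinate of $z$ in $\bigcup_{n\in\mathbb Z}[10n-3,10n+3]$. Linear interpolation across the gaps preserves its hypotheses.

A **fiber map** is a map $F(z,y)=(z,T(z,y))$ such that each $T(z,\cdot)$ is an increasing $C^1$ bijection of $\mathbb R$, and $T$, $T^{-1}$ and $\log\partial_yT$ are regular. Here $T^{-1}$ is the inverse in $y$. Compositions and inverses of fiber maps are fiber maps. We sometimes identify a map that fixes $z$ with its last coordinate.

**Lemma A.3 (Alternate strips).** Let $B$ be a fiber map that is the identity for $|y|\ge1$. There is a regular function $\xi(z)$ such that $B$ is shallow on each of the sets

$$
A_i=\{(z,y):\operatorname{dist}(\xi(z),2\mathbb Z+i)\le\tfrac34,\ |y|\le1\},\qquad i=0,1.
$$

*Proof.* Since $d\ge2$, we can write $z=(w,x)$ with $w\in\mathbb R$. The coordinates $x$, absent when $d=2$, will never be changed.

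*Step 1: a fine grid.* Choose a regular $M(w,x)\ge1$ such that, on $[w-1,w+1]\times\{x\}\times\mathbb R$, we have $\partial_yB\ge1/M(w,x)$ and both $B$ and $\log\partial_yB$ are $M(w,x)$-Lipschitz. Put

$$
N(w,x)=\sup_{|w'-w|\le1}100M(w',x)^3,
$$

and let $j$ exceed the level of $N$. For some $w_0$, we have $\sigma_j(|w|)\ge N$ whenever $|w|\ge w_0+|x|$. Choose a regular $c(x)$ with $c\ge2N$ whenever $|w|\le w_0+|x|$. Define $\xi=\sigma(\sigma_j(w)+c(x))$. Then

$$
\partial_w\xi\ge\max(1,|\sigma_j(w)+c|)\max(1,|\sigma_j(w)|)\ge\max(\sigma_j(|w|),c/2)\ge N.
$$

The change of coordinate $w\mapsto\xi$ is shallow and regular. Its inverse $\omega(\xi,x)=\ell_j(\ell(\xi)-c(x))$ is also regular.

*Step 2: two maps of bounded distortion.* For $n\in\mathbb Z$ and $|u|\le1$, set

$$
M_n=M(\omega(n,x),x),\qquad\varepsilon=\frac1{10M_n},\qquad b(u,y)=B(\omega(n+u,x),x,y).
$$

We suppress the dependence of $\varepsilon$ and $b$ on $(n,x)$.

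By Step 1, $\omega(n+u,x)$ is $(100M_n^3)^{-1}$-Lipschitz in $u$. So the Lipschitz constant of $b$ in $u$ is at most $(100M_n^2)^{-1}\le\frac{\varepsilon}{10}\inf\partial_yb$. Consequently $b^{-1}$ is $\frac\varepsilon{10}$-Lipschitz in $u$. Moreover,

$$
|\log\partial_yb(u,v-\varepsilon u)-\log\partial_yb(0,v)|\le0.11.
$$

It follows that, for all fixed $v$ and $y'$,

$$
-\frac{d}{du}\,b(u,v-\varepsilon u)\in\big[\tfrac12,\tfrac32\big]\,\varepsilon\,\partial_yb(0,v),\qquad
\frac{d}{du}\big(b^{-1}(u,y')+\varepsilon u\big)\in\big[\tfrac12,\tfrac32\big]\,\varepsilon. \tag{4}
$$

*Step 3: storing the strip index.* A point of $A_i$ has $\xi=n+u$, with $n\equiv i\pmod2$ and $|u|\le\frac34$. Put $v=y+\varepsilon u$ and $y'=b(u,y)$, so that $|v|,|y'|\le2$. Apply

$$
\begin{aligned}
(n+u,\ y)&\mapsto(n+u,\ 10n+v)\mapsto(u,\ 10n+v)\\
&\mapsto(10n+y',\ 10n+v)\mapsto(10n+y',\ u)\\
&\mapsto(10n+y',\ n+u)\mapsto(y',\ n+u).
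\end{aligned}
$$

At each step, the unchanged coordinate determines $n$. It lies in intervals, one for each $n$, separated by gaps of length at least $\frac12$. The first two and last two steps are therefore restrictions of regular shears, obtained by linear interpolation across the gaps.

The third step is $u\mapsto10n+b(u,v-\varepsilon u)$, conditioned on $(x,10n+v)$. The fourth is the inverse of $u\mapsto10n+b^{-1}(u,y')+\varepsilon u$, conditioned on $(x,10n+y')$. By (4) and Lemma A.2, both agree with shallow maps at the points in question.

Finally, swap the two coordinates and undo $w\mapsto\xi$. The result is $(w,x,B(w,x,y))$. ∎

**Lemma A.4 (Compact support in each fiber).** Let $F=(z,T)$ be a fiber map that is the identity for $|y|\ge\rho(z)$, with $\rho$ tame. Then $F$ is shallow.

*Proof.* We may take $\rho\ge1$ regular. Choose a regular $\Lambda(z)\ge1$ with $1/\Lambda\le\partial_yT\le\Lambda$ for all $y$, and put $\delta(z)=1/(100\Lambda^2)$.

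By two applications of Lemma A.2, the map $y\mapsto\delta(y+\rho)/(2\rho)$ is shallow on $\{|y|\le\rho\}$. Conjugation by this map preserves the slope bounds. By (3), we may therefore assume that $D=T-y$ vanishes outside $[0,\delta]$.

Suppressing $z$, define

$$
B(y)=y+\sum_{j\ge0}t_jD(y-j\delta),\qquad t_j=\max(0,1-2j\delta).
$$

The $j$th term is supported in $I_j=[j\delta,(j+1)\delta]$, and at most $1/\delta$ terms are nonzero. The slope of $B$ lies in $[1/\Lambda,\Lambda]$. Thus $B$ is a fiber map, equal to the identity outside $[0,\frac12+\delta]$.

Let $\theta$ be the trapezoid equal to $1$ on $[-\frac34,\frac34]$ and to $0$ outside $[-1,1]$. Put $\tau(y)=y+\delta\theta(y)$ and

$$
R=F^{-1}\,B\,\tau B^{-1}\tau^{-1}.
$$

The map $\tau B^{-1}\tau^{-1}$ is $B^{-1}$ shifted by one interval. Since $B=F$ on $I_0$, the map $R$ is the identity there. It is also the identity outside $[0,1]$. On $I_j$ with $j\ge1$, its slope has the form

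$$
\frac{1+t_jD'(s)}{1+t_{j-1}D'(s)},
$$

which differs from $1$ by at most $2\delta\Lambda^2=1/50$. By Lemma A.1, both $R$ and $\tau$ are shallow. It remains to treat $B\tau B^{-1}$.

Take $\xi,A_0,A_1$ from Lemma A.3, and shallow maps $W_i$ that agree with $B$ on $A_i$. Let $\lambda:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ within $\frac14$ of the odd integers and to $0$ within $\frac14$ of the even integers. Put

$$
a_1(y)=y+\lambda(\xi)\delta\theta(y),\qquad a_0=\tau a_1^{-1}.
$$

Each $a_i$ is shallow by Lemma A.1, and is the identity outside $A_i$. By (3),

$$
B\tau B^{-1}=(Ba_0B^{-1})(Ba_1B^{-1})=(W_0a_0W_0^{-1})(W_1a_1W_1^{-1}).
$$

Hence $F=(B\tau B^{-1})\tau^{-1}R^{-1}$ is shallow. ∎

**Theorem A.5.** Every fiber map $F=(z,T)$ is shallow.

*Proof.* Choose an increasing tame function $\Phi(r)\ge r+20$ such that $|T|,|T^{-1}|\le\Phi(r)-10$ whenever $|z|,|y|\le r+10$. Put

$$
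R_0=10,\qquad R_{m+1}=\Phi(R_m),\qquad J_m=[R_{m-1}+1,\ R_{m+1}-1]\quad(m\ge1).
$$

For $y\in J_m$ we have $R_{m+1}\le\Phi(\Phi(y))$. So on $J_m$, any bound that is tame in $R_{m+1}$ is tame in $y$. The bounds on $T^{-1}$ and $T$ give, respectively, the two inequalities

$$
R_{m-1}+10\le T(z,y)\le R_{m+1}-10\qquad\text{if }|z|\le R_{m-1}+1,\ |y-R_m|\le2. \tag{5}
$$

*Step 1: box maps are shallow.* Call a fiber map a *box map* if it is the identity outside the boxes $\{|z|\le R_{m-1}+1\}\times J_m$, with $m$ ranging over one parity class. These intervals $J_m$ are separated by gaps of length $2$.

Choose a regular $c(y)$ equal to $3R_{m+1}$ on each of them, and conjugate by the shallow shear $z\mapsto z+c(y)e_1$. A box map preserves each $J_m$, where $c$ is constant. So its conjugate is again a fiber map, and it is the identity for $|y|\ge|z|$. Lemma A.4 applies.

*Step 2: odd boxes.* Let $\chi_m$ be the trapezoid equal to $1$ for $|y-R_m|\le1$ and to $0$ for $|y-R_m|\ge2$. For odd $m$ and $|z|\le R_{m-1}+1$, define $G_m(z,\cdot)$ on $J_m$ by

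$$
\partial_yG_m=\chi_{m-1}+\chi_{m+1}+\chi_m\,\partial_yT+\lambda_\pm(z)\,(1-\chi_{m-1}-\chi_m-\chi_{m+1}).
$$

Here $\lambda_-$ is used to the left of $R_m$ and $\lambda_+$ to the right. They are determined by requiring $G_m$ to fix the endpoints of $J_m$ and to equal $T$ for $|y-R_m|\le1$.

By (5), on each side the last term must have an integral between $8$ and $R_{m+1}$. Hence $1/R_{m+1}\le\lambda_\pm\le R_{m+1}$. The $\lambda_\pm$ are affine in values of $T$ and integrals of $\partial_yT$, so their Lipschitz constants are tame in $R_{m+1}$. Also, $\partial_yG_m=1$ at the endpoints of $J_m$.

Let $\psi_r(z)=\min(1,\max(0,r+1-|z|))$. Define $F_1$ to be $y+\psi_{R_{m-1}}(z)(G_m-y)$ on the odd boxes and the identity elsewhere. This is a box map. For odd $m$, the fiber map $H=F_1^{-1}F$ is the identity when $|z|\le R_{m-1}$ and $|y-R_m|\le1$.

*Step 3: even boxes.* For even $m$ and $|z|\le R_{m-2}$, the map $H(z,\cdot)$ therefore preserves $J_m$ and has slope $1$ at its endpoints. Define a box map $F_2$ by $y+\psi_{R_{m-2}-1}(z)(H-y)$ on the even boxes.

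Given $z$, let $m\ge2$ be the least even integer with $|z|\le R_{m-2}-1$. Then $F'=F_2^{-1}H$ is the identity for $y\ge R_{m-1}$. By minimality, $R_{m-1}\le\Phi(\Phi(\Phi(|z|+10)))$, which is tame.

*Step 4: the other end.* Apply Steps 1–3 to $F'$ with $y$ reflected. The two new factors are supported in $\{y<0\}$, so the conclusion of Step 3 persists. The remaining map is the identity for $|y|$ beyond a tame function of $z$, and is shallow by Lemma A.4. ∎

### A.4 Proof of Theorem 3.2

Write points as $(x,y)\in\mathbb R^p\times\mathbb R$, with $p=d-1$. The *marginal* of a density $q$ is $m(x)=\int q(x,y)\,dy$. Call a positive density $q$ **good** if

1. $\log q$, $\log m$ and $\int_{-\infty}^yq(x,s)\,ds$ are regular;
2. $\int_{|y|>\rho(x,t)}q(x,y)\,dy\le1/t$ for all $t\ge1$, with $\rho$ tame.

**Lemma A.6 (Matching conditionals).** Let $q,\tilde q$ be good, with marginals $m,\tilde m$. If $\Psi_*m=\tilde m$ for a Lipschitz layer $\Psi$ of $\mathbb R^p$, then a shallow map pushes $q$ to $\tilde q$.

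*Proof.* Let $U,\tilde U$ be the conditional distribution functions of $y$ given $x$. They are regular. Define $T$ by

$$
\tilde U(\Psi(x),T(x,y))=U(x,y).
$$

Both $U$ and $1-U$ are at least $\min_{|s-y|\le1}q(x,s)/m(x)$, which has a tame reciprocal. Condition 2 for $\tilde q$, together with the tame bound on $1/\tilde m$, then shows that $T$ is tame.

Since $\partial_y\tilde U=\tilde q/\tilde m$ has a tame reciprocal, the defining equation shows that $T$ is regular. By symmetry, so is $T^{-1}$. Finally,

$$
\log\partial_yT=\log\frac{q(x,y)}{m(x)}-\log\frac{\tilde q(\Psi(x),T)}{\tilde m(\Psi(x))}
$$

is regular. By Theorem A.5, the map $(x,y)\mapsto(\Psi(x),T(x,y))$ is shallow. It pushes $q$ to $\tilde q$. ∎

**Lemma A.7 (Preconditioning).** Every density $\pi$ of level $k$ is pushed by a shallow map to a good density whose marginal $m$ is $C^2$, has tame derivatives up to order two, and satisfies $m\{|x|>\rho(t)\}\le1/t$ for $t\ge1$, with $\rho$ tame.

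*Proof.* Put $j=k+1$ and $c(y)=\sigma_j(\langle y\rangle)$. The shallow map $(x,y)\mapsto(\sigma_j(x)-c(y)\mathbf 1,\,y)$ pushes $\pi$ to

$$
q(x,y)=\pi(\hat x,y)\prod_i\ell_j'(x_i+c(y)),\qquad\hat x_i=\ell_j(x_i+c(y)).
$$

By (2) and the chain rule, $\ell_j'(t)\le1/\max(1,|t|)$ and $|\ell_j''|+|\ell_j'''|\le C\ell_j'$. Thus $\log q$ is regular, and

$$
|\nabla_x\log q|+|\nabla_x^2\log q|\le C+\sigma_k\big(C\langle(\hat x,y)\rangle\big)\max_i\ell_j'(x_i+c(y)).
$$

If $c(y)\ge2\|x\|_\infty$, then $0\le\hat x_i\le2\langle y\rangle$ and the last factor is at most $2/c(y)$. The right side is then bounded, because $j>k$. Otherwise $|y|,|\hat x_i|\le3\|x\|_\infty$. In both cases, the right side is bounded by a tame function of $x$ alone.

Hence there is a tame $\Lambda$ such that

$$
|\nabla_xq|+|\nabla_x^2q|\le\Lambda(x)q,\qquad q(x,y)\le\Lambda(x)q(x',y)\quad\text{for }|x'-x|\le1.
$$

Averaging the second inequality over $x'$ gives

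$$
\int_Iq(x,y)\,dy\le C\Lambda(x)\,\pi(\mathbb R^p\times I)
$$

for every Borel set $I$. This proves condition 2 and shows that $m$ is tame.

The same inequalities justify differentiating twice in $x$ under the integral, with tame bounds. Since $m\ge\int_0^1q\,dy$, the function $1/m$ is tame. This proves condition 1 and the claims about derivatives. The tail bound for $m$ follows from that for $\pi$, because the transport map is tame. ∎

For an integer $j$, define the weight

$$
\kappa(x)=\prod_{i=1}^p\kappa_0(x_i),\qquad\kappa_0(t)=\exp\big(-\sigma_j(\sqrt{1+t^2})\big).
$$

The bounds on $\sigma_j'$ give $\int_{|t|}^\infty\kappa_0\le C\kappa_0(t)$ and $|\nabla(\kappa^2)|\le C\kappa$. If $j=O(k)$, then $\log\kappa$ is regular.

**Lemma A.8 (Moser correction).** Let $m$ be a $C^1$ density on $\mathbb R^p$ with $\log m$ regular. For every $j$ beyond a threshold $O(k)$, there is $\eta_0>0$ with the following property. If $r\in C^1$, $\int r=0$ and $|r|+|\nabla r|\le\eta_0\kappa$, then $|r|\le m/2$ and a Lipschitz layer pushes $m+r$ to $m$.

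*Proof.* Take $j$ large enough that $\kappa\,(1/m+|\nabla m|/m^2)$ is bounded. Let $\beta$ be a smooth, compactly supported density on $\mathbb R$. Put $r_0=r$ and $r_i(x_{>i})=\int r\,dx_1\cdots dx_i$, so that $r_p=0$. Define

$$
V_i(x)=\beta(x_1)\cdots\beta(x_{i-1})\int_{-\infty}^{x_i}\big[r_{i-1}(s,x_{>i})-\beta(s)r_i(x_{>i})\big]\,ds.
$$

The divergence telescopes to $\operatorname{div}V=r$. The integrand and its derivatives in $x_{>i}$ integrate to zero over $\mathbb R$. So for $x_i>0$ we may integrate over $(x_i,\infty)$ instead, with the opposite sign. This gives $|V|+|\nabla V|\le C\eta_0\kappa$.

For $t\in[0,1]$, set $m_t=m+(1-t)r$ and $v_t=V/m_t$. If $\eta_0$ is small, then $|r|\le m/2$, and $v_t$ is a bounded $C^1$ field with $\|\nabla v_t\|\le1$. Since $\partial_tm_t+\operatorname{div}(m_tv_t)=0$, the time-one flow pushes $m+r$ to $m$. By Grönwall's inequality, this flow and its inverse have Lipschitz constant at most $e<4$. ∎

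**Lemma A.9 (One shear connects two marginals).** Let $m_0,m_1$ be marginals as in Lemma A.7. Fix $j=O(k)$ and $\eta_0$ for which Lemma A.8 applies to both. There are a regular curve $c:\mathbb R\to\mathbb R^p$ and a density $P$ such that $P$ and $P'(x,y)=P(x-c(y),y)$ are good. Their marginals are $m_0+r^{(0)}$ and $m_1+r^{(1)}$, where each $r^{(i)}$ satisfies the hypotheses of Lemma A.8.

*Proof.* We approximate the independent coupling of $m_0$ and $m_1$ by a coupling whose displacement lies on a curve.

*Step 1: quadrature.* For a Lipschitz function $H$ on $[0,1]\times(\mathbb R/\mathbb Z)^p$ and an integer $N\ge2$,

$$
\left|\int_0^1H(s,Ns,\dots,N^ps)\,ds-\int H\right|\le\frac{C\operatorname{Lip}(H)}N. \tag{6}
$$

Indeed, the first $p+1$ base-$N$ digits of a uniform $s$ are independent and uniform. So the curve spends equal time in each grid cube of side $1/N$.

*Step 2: compact pieces.* Let $(\psi_i)_{i\ge0}$ be a smooth partition of unity on $\mathbb R^p$, with $\psi_i$ supported in $\{i-1\le|x|\le i+1\}$ and with derivatives up to order two bounded uniformly in $i$. Put $f_i=\psi_im_0$ and $g_l=\psi_lm_1$, with masses $a_i$ and $b_l$.

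Enumerate the pairs $(i,l)$ by $n=0,1,\dots$, in order of $\max(i,l)$. Then $i,l\le n$, and for integers $R$, the inequality $n\ge R^2$ implies $\max(i,l)\ge R$.

Let $\Delta$ be the 1-periodic triangle wave with range $[-1,1]$, slopes $\pm4$ and $\Delta(0)=0$. It maps the uniform law on $[0,1]$ to the uniform law on $[-1,1]$. With $L_n=2n+2$ and integers $N_n$ to be chosen, define for $s\in[0,1]$

$$
\begin{aligned}
c(n+s)&=L_n\big(\Delta(N_ns),\dots,\Delta(N_n^ps)\big),\\
P_n(x,n+s)&=6s(1-s)\,(2L_n)^p\,f_i(x)\,g_l\big(x+c(n+s)\big).
\end{aligned}
$$

Put $c=0$ on $y\le0$, and $P_n=0$ for $y\notin[n,n+1]$. Both are continuous at the integers.

Every difference between points in the supports of $f_i$ and $g_l$ lies in $[-L_n,L_n]^p$. Apply (6) to the integrands below and to their $x$-gradients. It shows that the errors

$$
\int P_n(x,y)\,dy-b_lf_i(x),\qquad\int P_n(x-c(y),y)\,dy-a_ig_l(x)
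$$

have $C^1$ norm at most a tame function of $n$ divided by $N_n$. They vanish for $|x|>n+1$. Given $\eta>0$, we can therefore choose $N_n$ tame in $n$ so that these errors and their gradients are bounded by $\eta2^{-n}\kappa(x)$. Then $c$ is regular.

*Step 3: positivity and normalization.* Set

$$
P=(1-\gamma)P_0+\sum_{n\ge1}P_n+\eta\,e^{-|y|}\kappa(x)^2\kappa(x+c(y))^2,
$$

with $\gamma$ chosen to make the total mass one. Since $\sum_{i,l}a_ib_l=1$ and $a_0b_0>0$, we have $|\gamma|\le C\eta$ for small $\eta$.

Moreover, $\sum_{i,l}b_lf_i=m_0$ and $\sum_{i,l}a_ig_l=m_1$, and the series of errors converge in $C^1$. So the marginal errors $r^{(0)},r^{(1)}$ are $C^1$ and have integral zero. They and their gradients are bounded by $C\eta\kappa$, with $C$ independent of $\eta$. Fix $\eta$ so small that $|\gamma|<1$ and Lemma A.8 applies.

*Step 4: goodness.* The function $P$ is regular, and its last term makes $1/P$ tame. Its marginal has a regular logarithm, because $|r^{(0)}|\le m_0/2$ and $\nabla r^{(0)}$ is bounded. In $\int_{-\infty}^yP$, the last term contributes a bounded Lipschitz function. The other terms contribute the integral of a regular function over $[0,\max(y,0)]$. This proves condition 1.

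For condition 2, let $R\ge|x|+2$ be an integer. If $n\ge R^2$ and $f_i(x)\ne0$, then $i<R$, and hence $l\ge R$. Therefore

$$
\int_{|y|>R^2}P(x,y)\,dy\le m_0(x)\,m_1\{|x'|\ge R-1\}+C2^{-R}.
$$

By the tail bound on $m_1$, this is at most $1/t$ for some $R$ that is tame in $(x,t)$. The argument for $P'$ is symmetric. ∎

*Proof of Theorem 3.2.* Lemma A.7 sends $\mu$ and $\pi$ to good densities $q_0$ and $q_1$, with marginals $m_0$ and $m_1$. Take $P$, $P'$ and $c$ from Lemma A.9.

By Lemmas A.8 and A.6, shallow maps send $P$ to $q_0$ and $P'$ to $q_1$. The shear $(x,y)\mapsto(x+c(y),y)$ is shallow by Lemma A.1, and it sends $P$ to $P'$. Thus every arrow in

$$
\mu\longrightarrow q_0\longleftarrow P\longrightarrow P'\longrightarrow q_1\longleftarrow\pi
$$

is an exact transport by $O(k)$ layers. Inverting the two backward arrows and composing proves the theorem. The constant $K_0$ does not depend on $d$, the densities or the gauge. ∎

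### A.5 Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* Choose an increasing function $\varphi(t)$, $t\ge1$, that bounds the following for both densities: the log-density and its first two derivatives on $\{|x|\le t\}$, and a radius outside which the mass is at most $1/t$. It suffices to find a gauge with $\sigma\ge\varphi$ on $[1,\infty)$. Both densities then have level one for this gauge, and Sections A.2–A.4 apply.

Take $R_1\ge2$, $R_{n+1}\ge2R_n$ and $R_n\ge\varphi(n+1)$, and put

$$
\ell(t)=\frac14\sum_{n\ge1}\arctan(t/R_n).
$$

This function is odd, smooth, increasing and unbounded. The sum $\sum_nR_n/(R_n^2+t^2)$ is at most $1$. Splitting it at $R_n=|t|$ shows that it is also at most $4/|t|$. Its first term gives the lower bound in (2). Each of its terms dominates its own first two derivatives up to a uniform constant. So $\sigma=\ell^{-1}$ is a gauge.

Since $\arctan\le2$ and $\arctan s\le s$ for $s\ge0$, we have $\ell(R_n)\le(2n+1)/4\le n$. Hence $\sigma(n)\ge R_n\ge\varphi(n+1)$, as required. ∎

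*Proof of Proposition 3.5.* Here $\sigma=\sinh$. Let $Z\sim\mathcal N(0,I_d)$, and let $q$ be the density of $f(Z)$. Every partial composition of the layers of $f$ or of $f^{-1}$ has level $K$.

In (1), the Lipschitz and scale layers contribute bounded terms to $\log q$. Each tail layer contributes terms $\pm\log\cosh$ of intermediate coordinates. Thus $\log q=\varphi+O(1)$ almost everywhere, where $\varphi$ is the sum of these last terms and $-|f^{-1}|^2/2$. The function $\varphi$ is locally Lipschitz. Both $\varphi$ and $\nabla\varphi$ are bounded by polynomials in the absolute values of the intermediate coordinates, so they have level $K+1$.

Take a partition of unity $(\psi_i)$ on $\mathbb R^d$ as in Lemma A.9. Let $\varphi_i$ be the mollification of $\varphi$ at scale $1/\sigma_{K+1}(C(i+1))$, with $C$ large, and put $\tilde\varphi=\sum_i\psi_i\varphi_i$. Then $|\tilde\varphi-\varphi|\le1$, and $\tilde\varphi$ and its first two derivatives have level $K+2$.

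The density proportional to $e^{\tilde\varphi}$ is comparable to $q$. It satisfies the tail condition of Definition 2.2, by the bound $|f(Z)|\le\sigma_K(C\langle Z\rangle)$ and Markov's inequality. This proves the first claim.

For the second claim, let $X=\sigma_k(Z)$, applied coordinatewise. Up to a constant, its log-density is $\sum_i\big(\log\ell_k'(x_i)-\ell_k(x_i)^2/2\big)$. Also $|X|\le\sigma_k(C\langle Z\rangle)$, so its law has level $k$. If $f$ has depth less than $k$, then as $t\to\infty$,

$$
\mathbb P\big(|f(Z)|>\sigma_k(t)\big)\le\mathbb P\big(C\langle Z\rangle>\sinh t\big)=o\big(\mathbb P(|Z_1|>t)\big).
$$

On the other hand, $\mathbb P(|X|>\sigma_k(t))\ge\mathbb P(|Z_1|>t)$. The two laws are therefore not comparable. ∎
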